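# A Short Convergence Proof for Importance-Weighted Kernel Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorems of Xu, Chen, Doucet and Gretton (2022) for importance-weighted kernel Bayes' rule. Both stages of this estimator solve a regularized linear equation. We take the inner product of the error equation with the error, and bound the result using the AM–GM and Cauchy–Schwarz inequalities. The proof needs no intermediate estimator, no bias–variance decomposition and no concentration inequality beyond Chebyshev's. It recovers all of their rates under the same assumptions and tuning. The same calculation controls the mean squared error of the weights. This shows that truncating negative weights causes no loss in the known rate for the covariance operators, and at least doubles the exponent in the final guarantee.

## 1 Introduction

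Bayesian inference is sometimes required when the likelihood can be accessed only through samples. *Kernel Bayes' rule (KBR)*, introduced by Fukumizu et al. (2013), addresses this setting by representing the prior and posterior as mean features in a reproducing kernel Hilbert space (RKHS). It first reweights a training sample to match the prior, and then regresses features of the latent variable on the observation.

The weights can be negative, so the original method regularizes a squared covariance operator in its second stage. Nishiyama et al. (2012) and Song et al. (2016) instead set negative weights to zero. Xu et al. (2022) identified the truncated weights with the KuLSIF density ratio estimator (Kanamori et al., 2012), and obtained convergence rates for the resulting *importance-weighted KBR (IW-KBR)*. Their analysis bounds the density ratio error in infinity norm, transfers this bound to the covariance operators, and then bounds the error of the conditional operator. In each of the two stages, it introduces a regularized population solution and separately bounds its bias, its norm and its distance from the estimator.

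Here we obtain all of these rates from one elementary inequality, which compares an estimator directly with its target. The technique of testing an equation against its own error comes from the theory of Lavrentiev regularization (see Hofmann et al., 2016). We apply it in the norm defined by the *empirical* covariance operator. This norm absorbs the perturbation of the operator, and it also contains the mean squared error of the weights. The shorter proof therefore gives a stronger result: the loss in rate that Xu et al. describe as an inevitable effect of truncation does not occur.

Section 2 defines the estimator. Section 3 proves the inequality and states the convergence results, and Section 4 compares the argument with earlier ones. The three short deductions from the inequality are in Appendix A.

## 2 Background and preliminaries

This section fixes notation and recalls the two stages of IW-KBR.

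**Kernel mean embeddings:** Let $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Z}$ be real separable RKHSs with measurable feature maps $\psi$ and $\phi$. We write $(a\otimes b)c=\langle b,c\rangle a$, and identify $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Z}$ with the Hilbert–Schmidt operators from $\mathcal H_{\mathcal Z}$ to $\mathcal H_{\mathcal X}$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm, which dominates the operator norm $\|\cdot\|_{\rm op}$.

We use one probabilistic fact. Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le K$ and average $\bar\xi$. Cross terms vanish on expanding the square, so

$$
\mathbb E\|\bar\xi-\mathbb E\xi_1\|^2\le K^2/n,
\qquad\text{and hence}\qquad
\|\bar\xi-\mathbb E\xi_1\|=O_p(n^{-1/2}). \tag{1}
$$

**Kernel Bayes' Rule:** The data $(x_i,z_i)_{i=1}^n$ are i.i.d. from a distribution $P$ with density $p(z)p(x|z)$. The prior $\Pi$ has density $\pi(z)$, and $Q$ is the joint distribution with density $\pi(z)p(x|z)$. The density ratio $r_0=\pi/p\ge0$ satisfies

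$$
\mathbb E_P[r_0(Z)F(X,Z)]=\mathbb E_Q[F(X,Z)] \tag{2}
$$

for bounded measurable $F$. We are given an estimate $\hat m_\Pi$ of the prior embedding $m_\Pi=\mathbb E_\Pi[\phi(Z)]$. This estimate may depend on the data.

The target is the conditional operator $E_Q\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Z}$, for which $E_Q^*\psi(x)=\mathbb E_Q[\phi(Z)\mid X=x]$. Let

$$
C^Q_{XX}=\mathbb E_Q[\psi(X)\otimes\psi(X)],\qquad
C^Q_{XZ}=\mathbb E_Q[\psi(X)\otimes\phi(Z)].
$$

Conditioning on $X$ gives

$$
C^Q_{XZ}=\mathbb E_Q[\psi(X)\otimes E_Q^*\psi(X)]=C^Q_{XX}E_Q. \tag{3}
$$

**Density Ratio Estimation:** Let $C^P_{ZZ}=\mathbb E_P[\phi(Z)\otimes\phi(Z)]$ and $\hat C^P_{ZZ}=\frac1n\sum_i\phi(z_i)\otimes\phi(z_i)$. For $\eta>0$, the KuLSIF estimator and its truncation are

$$
\tilde r=(\hat C^P_{ZZ}+\eta I)^{-1}\hat m_\Pi,\qquad \hat r(z)=\max(0,\tilde r(z)).
$$

We write $\|f\|_n^2=\frac1n\sum_i f(z_i)^2$. For $f\in\mathcal H_{\mathcal Z}$, the reproducing property gives $\|f\|_n^2=\langle f,\hat C^P_{ZZ}f\rangle$.

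**Importance Weighting:** The second stage forms

$$
\hat C^Q_{XX}=\frac1n\sum_{i=1}^n\hat r(z_i)\,\psi(x_i)\otimes\psi(x_i),\qquad
\hat C^Q_{XZ}=\frac1n\sum_{i=1}^n\hat r(z_i)\,\psi(x_i)\otimes\phi(z_i). \tag{4}
$$

The first operator is positive semi-definite because $\hat r\ge0$. For $\lambda>0$, the IW-KBR estimator is

$$
\hat E_\lambda=(\hat C^Q_{XX}+\lambda I)^{-1}\hat C^Q_{XZ}. \tag{5}
$$

## 3 Analysis of Importance-Weighted KBR

Both $\tilde r$ and $\hat E_\lambda$ have the form $(\hat A+tI)^{-1}\hat b$. We first bound the error of any such estimator, and then state the consequences for IW-KBR.

### 3.1 An Energy Inequality

**Energy Lemma.** *Let $A$ and $\hat A$ be bounded, self-adjoint, positive semi-definite operators on a real Hilbert space, and let $t>0$ satisfy $\|A-\hat A\|_{\rm op}\le t$. Let $u=A^\beta g$ with $\beta\in(0,1/2]$. For any vector $\hat b$, the error $e=(\hat A+tI)^{-1}\hat b-u$ satisfies*

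$$
\Big(\|e\|^2+\frac{\langle e,\hat Ae\rangle}{t}\Big)^{1/2}
\le\frac{\|\hat b-\hat Au\|}{t}+t^\beta\|g\|.
$$

*Proof.* Call the left side $N$. Then $\|e\|\le N$ and $\langle e,Ae\rangle\le\langle e,\hat Ae\rangle+t\|e\|^2=tN^2$. The AM–GM inequality $s^{2\beta}\le2\beta s+(1-2\beta)$, applied on the spectrum of $A/t$, gives

$$
t^{-2\beta}\|A^\beta e\|^2\le2\beta\,\frac{\langle e,Ae\rangle}{t}+(1-2\beta)\|e\|^2\le N^2.
$$

Now take the inner product of $(\hat A+tI)e=(\hat b-\hat Au)-tA^\beta g$ with $e/t$. By Cauchy–Schwarz,

$$
N^2=\frac{\langle e,\hat b-\hat Au\rangle}{t}-\langle A^\beta e,g\rangle
\le N\Big(\frac{\|\hat b-\hat Au\|}{t}+t^\beta\|g\|\Big). \qquad\square
$$

We call $\hat b-\hat Au$ the *residual*. It measures how far the true solution is from satisfying the empirical equation.

### 3.2 Convergence Analysis

We use the assumptions of Xu et al. (2022), except that continuity of the kernels is not needed. Items 3.1–3.6 are numbered to match their counterparts in that paper.

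**Assumption 3.1.** There are finite constants $\kappa_1,\kappa_2$ with $\|\phi(z)\|\le\kappa_1$ and $\|\psi(x)\|\le\kappa_2$ for all $z$ and $x$.

**Assumption 3.2.** For some $\beta_1\in(0,1/2]$ and $g_1\in\mathcal H_{\mathcal Z}$ with $\|g_1\|\le\zeta_1$, we have $r_0=(C^P_{ZZ})^{\beta_1}g_1$.

**Assumption 3.3.** For some $\beta_2\in(0,1/2]$ and $\Gamma\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Z}$ with $\|\Gamma\|\le\zeta_2$, we have $E_Q=(C^Q_{XX})^{\beta_2}\Gamma$.

If the bounds in Assumption 3.1 hold only almost surely, all results remain valid with $\|\cdot\|_\infty$ read as an essential supremum. Xu et al. specify their regularization parameters using $O(\cdot)$. Their proof requires the exact order, so we write $\asymp$.

The first result concerns the weights.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\|\hat m_\Pi-m_\Pi\|=O_p(n^{-\alpha_1})$ with $\alpha_1\in(0,1/2]$. If $\eta\asymp n^{-\alpha_1/(\beta_1+1)}$, then*

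$$
\|\hat r-r_0\|_\infty=O_p\Big(n^{-\frac{\alpha_1\beta_1}{\beta_1+1}}\Big)
\qquad\text{and}\qquad
\|\hat r-r_0\|_n=O_p(n^{-\bar\alpha}),
$$

*where*

$$
\bar\alpha=\frac{\alpha_1(2\beta_1+1)}{2\beta_1+2}.
$$

See Appendix A.1 for the proof. The first bound is the theorem of Xu et al. The second comes from the term $\langle e,\hat Ae\rangle$ in the lemma, and it is the one we pass to the covariance operators.

**Corollary 3.5.** *In the setting of Theorem 3.4, the operators (4) satisfy*

$$
\|\hat C^Q_{XX}-C^Q_{XX}\|+\|\hat C^Q_{XZ}-C^Q_{XZ}\|=O_p(n^{-\bar\alpha}).
$$

Xu et al. obtain the smaller exponent $\alpha_1\beta_1/(\beta_1+1)$. The exponent $\bar\alpha$ is exactly the one they quote from Fukumizu et al. (2013) for untruncated weights. Truncation does no harm here because it never moves a weight away from its non-negative target.

The next result applies to any covariance estimates, including those built from other non-negative weights.

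**Theorem 3.6.** *Let Assumptions 3.1 and 3.3 hold. Let $\hat C^Q_{XX}$ and $\hat C^Q_{XZ}$ be estimates, the first self-adjoint and positive semi-definite, such that*

$$
\|\hat C^Q_{XX}-C^Q_{XX}\|+\|\hat C^Q_{XZ}-C^Q_{XZ}\|=O_p(n^{-\alpha_2})
$$

*for some $\alpha_2>0$. If $\lambda\asymp n^{-\alpha_2/(\beta_2+1)}$, then the estimator (5) satisfies*

$$
\|\hat E_\lambda-E_Q\|=O_p\Big(n^{-\frac{\alpha_2\beta_2}{\beta_2+1}}\Big).
$$

This is proved in Appendix A.2. For IW-KBR, Corollary 3.5 permits any $\alpha_2\in(0,\bar\alpha]$. The choice $\alpha_2=\alpha_1\beta_1/(\beta_1+1)$ gives the overall rate of Xu et al., with their values of $\eta$ and $\lambda$:

$$
\|\hat E_\lambda-E_Q\|=O_p\Big(n^{-\frac{\alpha_1\beta_1\beta_2}{(\beta_1+1)(\beta_2+1)}}\Big).
$$

The choice $\alpha_2=\bar\alpha$, which changes only $\lambda$, gives

$$
\|\hat E_\lambda-E_Q\|=O_p\Big(n^{-\frac{\alpha_1(\beta_1+1/2)\beta_2}{(\beta_1+1)(\beta_2+1)}}\Big). \tag{6}
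$$

The exponent in (6) is larger by the factor $1+1/(2\beta_1)\ge2$. For all admissible $\beta_1,\beta_2$, it also exceeds the exponent $2\bar\alpha\beta_2/(2\beta_2+5)$ that Xu et al. quote for the original KBR. For example, when $\alpha_1=\beta_1=\beta_2=1/2$, both earlier bounds are $n^{-1/18}$, while (6) is $n^{-1/9}$. These are comparisons of upper bounds, and we do not claim that (6) is optimal.

## 4 Related Work on Convergence Proofs

The closest argument is that of Xu et al. (2022), which builds on Smale and Zhou (2007) and Singh et al. (2019). It uses two regularized population solutions, a bias lemma and a norm lemma for each, two perturbation calculations, and a Bernstein inequality in Hilbert space. The Energy Lemma and (1) replace all of these. Their appendix also contains an intermediate finite-sample bound. Our proof does not need it, but Appendix B recovers it with the same constants.

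Gizewski et al. (2022) and Nguyen et al. (2023, 2024) study KuLSIF within a general family of spectral regularization methods. When the prior is given by an i.i.d. sample, their RKHS bounds imply the first rate in Theorem 3.4. Nguyen et al. (2023, Section 3.1) also record a population $L^2$ rate of the same order as the second. These analyses cover more general source conditions than ours, using operator monotone functions. The proof of Nguyen et al. (2024) involves an auxiliary estimator, probabilistic comparisons of regularized operators, and the Cordes inequality. Liu and Guo (2026) analyze a related two-stage method under target shift, with a different density ratio estimator and an independent sample for the regression stage.

The ingredients of our argument are established ones. Hofmann et al. (2016) derive rates for Lavrentiev regularization by testing against the error under variational source conditions. Our AM–GM step is a form of the interpolation inequality that links such conditions to range conditions (see Andreev et al., 2014). Error estimates for Lavrentiev's method with a perturbed operator are also classical (see Nair, 2000). The first-stage residual appears in Huang et al. (2006) and Nguyen et al. (2024). Our contribution is to combine these ideas in the empirical norm, so that one calculation handles both stages of IW-KBR and yields (6).

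## 5 Conclusion

One energy inequality and a second-moment calculation prove the convergence theorems for importance-weighted KBR. They also show that truncated weights attain the covariance rate known for signed weights. We leave open whether the resulting rate (6) is optimal, and what can be proved when the density ratio lies outside the RKHS.

## References

Andreev, R., Elbau, P., de Hoop, M. V., Qiu, L., and Scherzer, O. Generalized convergence rates results for linear inverse problems in Hilbert spaces. arXiv:1409.7610, 2014.

Fukumizu, K., Song, L., and Gretton, A. Kernel Bayes' rule: Bayesian inference with positive definite kernels. *Journal of Machine Learning Research*, 14, 2013.

Gizewski, E. R., Mayer, L., Moser, B. A., Nguyen, D. H., Pereverzyev Jr., S., Pereverzyev, S. V., Shepeleva, N., and Zellinger, W. On a regularization of unsupervised domain adaptation in RKHS. *Applied and Computational Harmonic Analysis*, 57, 2022.

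Hofmann, B., Kaltenbacher, B., and Resmerita, E. Lavrentiev's regularization method in Hilbert spaces revisited. *Inverse Problems and Imaging*, 10, 2016. arXiv:1506.01803.

Huang, J., Smola, A. J., Gretton, A., Borgwardt, K. M., and Schölkopf, B. Correcting sample selection bias by unlabeled data. In *NIPS*, 2006.

Kanamori, T., Suzuki, T., and Sugiyama, M. Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning*, 86, 2012.

Liu, R.-R. and Guo, Z.-C. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Nair, M. T. An iterated version of Lavrent'iev's method for ill-posed equations with approximately specified data. *Journal of Inverse and Ill-Posed Problems*, 8(2):193–204, 2000.

Nguyen, D. H., Pereverzyev, S. V., and Zellinger, W. General regularization in covariate shift adaptation. arXiv:2307.11503, 2023.

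Nguyen, D. H., Zellinger, W., and Pereverzyev, S. V. On regularized Radon–Nikodym differentiation. *Journal of Machine Learning Research*, 25, 2024. arXiv:2308.07887.

Nishiyama, Y., Boularias, A., Gretton, A., and Fukumizu, K. Hilbert space embeddings of POMDPs. In *UAI*, 2012.

Singh, R., Sahani, M., and Gretton, A. Kernel instrumental variable regression. In *NeurIPS*, 2019.

Smale, S. and Zhou, D.-X. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26, 2007.

Song, Y., Zhu, J., and Ren, Y. Kernel Bayesian inference with posterior regularization. In *NIPS*, 2016. arXiv:1607.02011.

Xu, L., Chen, Y., Doucet, A., and Gretton, A. Importance weighting approach in kernel Bayes' rule. In *ICML*, 2022. arXiv:2202.02474.

## A Proof of Theorems

In both stages, the hypothesis $\|A-\hat A\|_{\rm op}\le t$ of the Energy Lemma will hold with probability tending to one. This suffices for an $O_p$ conclusion. The lemma is deterministic, so no independence between $\hat A$ and $\hat b$ is required.

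### A.1 Proof of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Take

$$
(A,\hat A,u,\hat b,t)=(C^P_{ZZ},\,\hat C^P_{ZZ},\,r_0,\,\hat m_\Pi,\,\eta),
$$

so that $e=\tilde r-r_0$. By (1), $\|A-\hat A\|=O_p(n^{-1/2})$. This is $o_p(\eta)$, since $\alpha_1/(\beta_1+1)<1/2$.

The vector $\hat Ar_0=\frac1n\sum_i r_0(z_i)\phi(z_i)$ is an average of i.i.d. terms of norm at most $\kappa_1^2\|r_0\|$, and its mean is $m_\Pi$ by (2). Hence (1) bounds the residual:

$$
\|\hat m_\Pi-\hat Ar_0\|\le\|\hat m_\Pi-m_\Pi\|+O_p(n^{-1/2})=O_p(\eta^{\beta_1+1}).
$$

The lemma now gives $\|e\|=O_p(\eta^{\beta_1})$ and $\|e\|_n=O_p(\eta^{\beta_1+1/2})$. Since $r_0\ge0$,

$$
|\hat r(z)-r_0(z)|\le|e(z)|\le\kappa_1\|e\|.
$$

Both claims follow on substituting the order of $\eta$. $\square$

*Proof of Corollary 3.5.* Let $F(x,z)$ be $\psi(x)\otimes\psi(x)$ or $\psi(x)\otimes\phi(z)$, and put $F_i=F(x_i,z_i)$. Then $\|F_i\|\le K:=\kappa_2\max(\kappa_1,\kappa_2)$. The triangle and Cauchy–Schwarz inequalities give

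$$
\Big\|\frac1n\sum_i\hat r(z_i)F_i-\mathbb E_QF\Big\|
\le K\|\hat r-r_0\|_n+\Big\|\frac1n\sum_i r_0(z_i)F_i-\mathbb E_QF\Big\|.
$$

The first term is $O_p(n^{-\bar\alpha})$ by Theorem 3.4. The second is $O_p(n^{-1/2})$ by (1) and (2), because $r_0\le\kappa_1\|r_0\|$. Finally, $\bar\alpha<1/2$. $\square$

### A.2 Proof of Theorem 3.6

*Proof.* On $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Z}$, let $A$ and $\hat A$ be left multiplication by $C^Q_{XX}$ and $\hat C^Q_{XX}$. Left multiplication preserves positivity and fractional powers. Indeed, if $(v_j)$ is an orthonormal eigenbasis of $C$ and $(w_k)$ is an orthonormal basis of $\mathcal H_{\mathcal Z}$, then $(v_j\otimes w_k)$ is an orthonormal eigenbasis of $E\mapsto CE$ with the same eigenvalues. Assumption 3.3 therefore reads $E_Q=A^{\beta_2}\Gamma$.

Take $(u,\hat b,t)=(E_Q,\hat C^Q_{XZ},\lambda)$, so that $e=\hat E_\lambda-E_Q$. Since $n^{-\alpha_2}\asymp\lambda^{\beta_2+1}$,

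$$
\|A-\hat A\|_{\rm op}\le\|C^Q_{XX}-\hat C^Q_{XX}\|=O_p(\lambda^{\beta_2+1})=o_p(\lambda).
$$

By (3), the residual satisfies

$$
\|\hat b-\hat Au\|
=\big\|(\hat C^Q_{XZ}-C^Q_{XZ})-(\hat C^Q_{XX}-C^Q_{XX})E_Q\big\|
=O_p(\lambda^{\beta_2+1}).
$$

The lemma gives $\|\hat E_\lambda-E_Q\|=O_p(\lambda^{\beta_2})$, which is the claim. $\square$

## B A Finite-Sample Bound

This appendix is not used above. It recovers the intermediate Theorem B.5 of Xu et al. (2022).

**Proposition B.1.** *Let Assumptions 3.1 and 3.2 hold. For any $\eta>0$ and $\delta\in(0,2/\mathrm e)$, with probability at least $1-\delta$,*

$$
\|\tilde r-r_0\|\le\frac1\eta\Big(\|\hat m_\Pi-m_\Pi\|+\frac{4\kappa_1^2\|r_0\|\log(2/\delta)}{\sqrt n}\Big)+\eta^{\beta_1}\zeta_1 .
$$

*Proof.* Let $\varepsilon=\|\hat C^P_{ZZ}-C^P_{ZZ}\|$ and $d=\hat m_\Pi-\hat C^P_{ZZ}r_0$. By (2), $C^P_{ZZ}r_0=m_\Pi$, so $\|d\|\le\|\hat m_\Pi-m_\Pi\|+\varepsilon\|r_0\|$.

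If $\varepsilon\le\eta$, the Energy Lemma applies. If $\varepsilon>\eta$, the identity $(\hat C^P_{ZZ}+\eta I)(\tilde r-r_0)=d-\eta r_0$ gives $\eta\|\tilde r-r_0\|\le\|d\|+\varepsilon\|r_0\|$. In either case,

$$
\|\tilde r-r_0\|\le\frac{\|\hat m_\Pi-m_\Pi\|+2\varepsilon\|r_0\|}{\eta}+\eta^{\beta_1}\zeta_1. \tag{7}
$$

We bound $\varepsilon$ by McDiarmid's (1989) inequality: if changing any one of $n$ independent arguments changes $f$ by at most $c$, then $\Pr(f-\mathbb Ef\ge s)\le\exp(-2s^2/(nc^2))$ for $s>0$. For $f=\varepsilon$ we may take $c=\sqrt2\,\kappa_1^2/n$, because

$$
\|a\otimes a-b\otimes b\|^2=\|a\|^4+\|b\|^4-2\langle a,b\rangle^2 .
$$

Also $\mathbb E\varepsilon\le\kappa_1^2/\sqrt n$ by (1). Thus, with probability at least $1-\delta$,

$$
\varepsilon\le\frac{\kappa_1^2\big(1+\sqrt{\log(1/\delta)}\big)}{\sqrt n}\le\frac{2\kappa_1^2\log(2/\delta)}{\sqrt n},
$$

where the last step uses $\log(2/\delta)\ge1$. Substituting into (7) completes the proof. $\square$
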